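\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Zero-Counting Proof of Asymptotic Optimality of the\\
Heavy Ball Method on Quadratic Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ugrinovskii, Petersen and Shames used gain margin theory to show that, on
quadratic functions in a space of fixed finite dimension, no fixed-parameter
first order method has a better worst-case asymptotic rate than Polyak's heavy
ball method. This note proves their theorem in full by counting the zeros of
one explicit family of polynomials in the unit disk. The proof needs no
transfer function, interpolation theorem or extremal polynomial.
\end{abstract}

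\section{Introduction}

Consider the problem of minimizing a quadratic function on $\mathbf{R}^n$,
\begin{equation}\label{eq:f}
  f(x)=\tfrac12(x-x^*)^T\Delta(x-x^*)+f_0,\qquad
  \Delta=\Delta^T,\quad mI\le\Delta\le LI,
\end{equation}
given its gradients and the constants $0<m\le L$. Let $\mathcal{Q}^n_{m,L}$ be
the class of these functions. With suitable parameters, Polyak's heavy ball
method~\cite{Polyak}
\begin{equation}\label{eq:hb}
  x_{t+1}=x_t-\alpha\nabla f(x_t)+\beta(x_t-x_{t-1})
\end{equation}
converges on the whole class at the asymptotic rate
\[
  \rho^*=\frac{\sqrt L-\sqrt m}{\sqrt L+\sqrt m}.
\]

Nesterov's matching lower bound~\cite[Theorem~2.1.13]{Nesterov} uses a function
of infinitely many variables. Ugrinovskii, Petersen and
Shames~\cite[Theorem~1]{UPS} showed that for every fixed $n$ the worst-case
rate $\rho^*$ cannot be improved by any method of the form
\begin{equation}\label{eq:method}
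  x_{t+1}=x_t+\sum_{j=0}^{k-1}\beta_j(x_{t-j}-x_{t-j-1})
            -\sum_{j=0}^{l}\alpha_j\nabla f(y_{t-j}),\qquad
  y_t=\sum_{\nu=0}^{k-l}\gamma_\nu x_{t-\nu}.
\end{equation}
Here $k\ge1$, $0\le l\le k$, the coefficients are real constants, and the
starting points $x_{-k},\ldots,x_0$ are arbitrary. Their proof reduces the
iteration to a scalar feedback loop and follows the solution of the gain margin
problem by Khargonekar and Tannenbaum~\cite{KT}. It shows that the sensitivity
function omits two rays, maps the complement of these rays conformally onto a
disk, and applies the Nevanlinna--Pick theorem. Wu, Chen, Jovanovi\'c and
Georgiou~\cite{WCJG} give a concise account of this route and extend it to
periodic methods. The interpolation step can be reduced to the Schwarz lemma,
but the steps that precede it remain.

Two earlier lines of work are closely related. Sarlette~\cite{Sarlette} showed
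that one memory slot accelerates a symmetric linear iteration as well as any
number of slots. His preprint is the closest in spirit to this note. It locates
roots by comparing the arguments and moduli of auxiliary polynomials along
contours, using several lemmas and a case distinction. The second line treats
iterative methods by polynomial approximation; see~\cite{NV,AS,Azizian}. There
the extremal property of Chebyshev polynomials gives, for each $t$, a quadratic
whose relative error at time $t$ is at least $(\rho^*)^t$. That quadratic
depends on $t$, so deducing the theorem of~\cite{UPS} takes a further argument,
such as a decay estimate uniform in $\Delta$, to exchange the worst case with
the limit in $t$.

The proof below works directly with the transition matrix
of~\eqref{eq:method}. It replaces the curvature of $f$ by a rational function
of a complex variable and applies the argument principle once to a determinant.
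The matrix is not brought to any normal form, the determinant is not expanded,
and no estimate uniform in $\Delta$ is required.

Both ingredients are classical. The substitution is the Joukowski
parametrization of an interval, which also underlies the Chebyshev and gain
margin arguments. Counting the zeros of a determinant while a gain rises from
$0$ to $1$ is the usual reasoning of multivariable Nyquist theory. Here it
amounts to a direct proof of a special case of Vesentini's maximum principle
for the spectral radius~\cite{Vesentini}; see~\cite{BD} for such principles in
control. The contribution of this note is the short proof obtained by combining
the two.

\section{Lower bound on the convergence rate of fixed-parameter methods for
quadratic functions}

We use the setting of~\cite{UPS}, beginning with its measure of convergence
speed.

\begin{definition}[\cite{OR}]\label{def:R}
The $R$-factor of a sequence $x_t\to x^*$ is
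$r_{\{x_t\}}=\limsup_{t\to\infty}\|x_t-x^*\|^{1/t}$. The $R$-factor
$r_{\mathcal I}$ of an iterative process $\mathcal I$ at $x^*$ is the supremum
of $r_{\{x_t\}}$ over those of its sequences that tend to $x^*$.
\end{definition}

\begin{assumption}\label{A1}
The coefficients in~\eqref{eq:method} satisfy $\sum_{j=0}^l\alpha_j\ne0$ and
$\sum_{\nu=0}^{k-l}\gamma_\nu=1$.
\end{assumption}

Let $\mathcal I$ be the method~\eqref{eq:method} applied to the
function~\eqref{eq:f}. Since the $\gamma_\nu$ sum to one, the errors
$e_t=x_t-x^*$ obey
\begin{equation}\label{eq:err}
  e_{t+1}=e_t+\sum_{j=0}^{k-1}\beta_j(e_{t-j}-e_{t-j-1})
   -\Delta\sum_{j=0}^{l}\sum_{\nu=0}^{k-l}\alpha_j\gamma_\nu\,e_{t-j-\nu}.
\end{equation}
Stack $e_{t-k},\ldots,e_t$ into a vector $\bar X_t$ and write this recursion as
$\bar X_{t+1}=\bar A(\Delta)\bar X_t$. This $\bar A$ is the matrix of the same
name in~\cite{UPS}. All that the lower bound requires of it is that, for some
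matrices $A$ and $G$ independent of the scalar $\lambda$,
\begin{equation}\label{eq:two}
  \bar A(\lambda I)=A-\lambda G,\qquad \det(I-A)=0.
\end{equation}
The first identity holds because~\eqref{eq:err} is affine in $\Delta$. The
second holds because every constant sequence solves~\eqref{eq:err} when
$\Delta=0$.

With $\rho(\cdot)$ denoting the spectral radius, the result to be proved reads
as follows.

\begin{theorem}[Ugrinovskii, Petersen and Shames~\cite{UPS}]\label{main}
Let $n\ge1$, $k\ge1$ and $0\le l\le k$. If the method~\eqref{eq:method}
satisfies Assumption~\ref{A1} and converges for every
$f\in\mathcal{Q}^n_{m,L}$, then
\begin{equation}\label{eq:main}
  \sup_{f\in\mathcal{Q}^n_{m,L}}r_{\mathcal I}
  =\sup_{mI\le\Delta\le LI}\rho(\bar A(\Delta))\ \ge\ \rho^*.
\end{equation}
\end{theorem}

The substance of the theorem is the inequality. The equality is the following
standard property of linear recursions, whose proof is recalled in the
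Appendix.

\begin{lemma}\label{L1}
Let Assumption~\ref{A1} hold and let $f\in\mathcal{Q}^n_{m,L}$. If
\eqref{eq:method} converges from all starting points, then
$r_{\mathcal I}=\rho(\bar A(\Delta))$.
\end{lemma}

\noindent\emph{Proof of Theorem~\ref{main}:}
By Lemma~\ref{L1}, only the inequality remains. It is trivial when $m=L$, so
let $m<L$, which gives $0<\rho^*<1$. If the inequality fails, then
by~\eqref{eq:two},
\begin{equation}\label{eq:contra}
  \rho(A-\lambda G)<\rho^*\qquad\text{for all }\lambda\in[m,L].
\end{equation}
Put $a=\frac12(\sqrt L+\sqrt m)$, $b=\frac12(\sqrt L-\sqrt m)$ and
\[
  h(z)=(a-bz)(a-b/z).
\]
Then $h(\rho^*)=0$, because $\rho^*=b/a$. On the circle $|z|=1$,
\[
  h(z)=|a-bz|^2\in[(a-b)^2,(a+b)^2]=[m,L].
\]
For $0\le s\le1$, define
\begin{equation}\label{eq:p}
  p_s(z)=\det\bigl(\rho^*I-sz\,(A-h(z)G)\bigr).
\end{equation}
This is a polynomial in $s$ and $z$, since $zh(z)=(a-bz)(az-b)$. It does not
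vanish on $|z|=1$, because there the matrix $sz(A-h(z)G)$ has spectral radius
less than $\rho^*$ by~\eqref{eq:contra}. By the argument
principle~\cite{Ahlfors}, the number of zeros of $p_s$ in $|z|<1$ is
\[
  \frac1{2\pi i}\oint_{|z|=1}\frac{p_s'(z)}{p_s(z)}\,dz .
\]
This integer depends continuously on $s$, so it is the same for $s=0$ and
$s=1$. But $p_0$ is a nonzero constant, whereas
$p_1(\rho^*)=\det\bigl(\rho^*(I-A)\bigr)=0$. This is a contradiction.
\hfill$\Box$

\medskip
The choice of $h$ is explained by the heavy ball method. Take $\alpha=a^{-2}$
and $\beta=(\rho^*)^2$ in~\eqref{eq:hb}. Since $h$ maps the unit circle onto
$[m,L]$, each eigenvalue of $\Delta$ equals $h(z)$ for some $z$ with $|z|=1$.
Along the corresponding eigenvector, the recursion~\eqref{eq:hb} has the
characteristic polynomial
\[
  \zeta^2-\bigl(1+\beta-\alpha h(z)\bigr)\zeta+\beta
  =(\zeta-\rho^*z)(\zeta-\rho^*/z).
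\]
Both roots have modulus $\rho^*$, so this method attains equality
in~\eqref{eq:main}.

\section{Conclusions}

The worst-case optimality of the heavy ball method follows from one zero count
and the two properties in~\eqref{eq:two}: a step is affine in the curvature,
and a method at rest stays at rest when the gradient vanishes. The proof
refutes~\eqref{eq:contra} for any square matrices $A$ and $G$ of equal size
with $\det(I-A)=0$, so the coefficients of the method need not be scalar.

The same count applies to a matrix polynomial $M(\lambda)$ of degree at most
$q\ge1$ with $\det(I-M(0))=0$. Replacing~\eqref{eq:p} by
$\det\bigl((\rho^*)^qI-sz^qM(h(z))\bigr)$ gives
$\rho(M(\lambda))\ge(\rho^*)^q$ for some $\lambda\in[m,L]$. If the coefficients
in~\eqref{eq:method} vary with period $q$, the product of the transition
matrices over one period is such a polynomial. Hence periodic schedules do not
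improve on $\rho^*$ either, a conclusion reached in~\cite{WCJG} through
multivariable gain margin theory.

\section*{Appendix: Proof of Lemma~\ref{L1}}

Write $\bar A=\bar A(\Delta)$. Passing to the limit in~\eqref{eq:err} gives
$\bigl(\sum_j\alpha_j\bigr)\Delta\lim_t e_t=0$, so $x_t\to x^*$. The supremum
in Definition~\ref{def:R} therefore runs over all real initial vectors
$\bar X_0$. From $\|e_t\|\le\|\bar X_t\|\le\sum_{j=0}^k\|e_{t-j}\|$ we get
\[
  r_{\{x_t\}}=\limsup_{t\to\infty}\|\bar A^t\bar X_0\|^{1/t}.
\]
This is at most $\rho(\bar A)$ by Gelfand's formula
$\lim_t\|\bar A^t\|^{1/t}=\rho(\bar A)$; see~\cite{HJ}. Conversely, let
$v=v_1+iv_2$, with $v_1$ and $v_2$ real, be an eigenvector of $\bar A$ for an
eigenvalue of modulus $\rho(\bar A)$. Then
$\rho(\bar A)^t\|v\|\le\|\bar A^tv_1\|+\|\bar A^tv_2\|$ for all $t$. Hence
$r_{\{x_t\}}\ge\rho(\bar A)$ for $\bar X_0=v_1$ or for $\bar X_0=v_2$.
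\hfill$\Box$

\end{document}
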